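# Counterexamples to maximal $p$-norm multiplicativity for conjugate pairs at all non-integer $p>1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayden and Winter showed that, for every $p>1$, a channel and its complex conjugate can violate additivity of the minimum output Rényi entropy by nearly the largest possible amount. We show that for every non-integer $p>1$ the pair can itself be non-additive, and that this second violation can be postponed, up to a constant, to any number $M\ge2$ of pairs. There are real channels of arbitrarily large output dimension $d$ for which fewer than $2M$ copies improve on independent pairs by at most a constant, while $2M$ copies improve by at least $c\ln d$. The constants depend only on $p$ and $M$. With other parameters, the same construction keeps the two-copy violation $\ln d-O(1)$ and adds a second violation of any prescribed constant size. Conjugate pairs are known to be additive at integer $p\ge2$ and at $p=\infty$. Among orders $p>1$, these are therefore exactly the ones at which a fixed number of pairs determines the regularized entropy of every conjugate pair.

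## I. Introduction

Inputs entangled across several uses of a quantum channel can produce less output entropy than any product input. For this reason the general formula for the classical capacity involves a limit over the number of uses. It is natural to ask how many uses are needed to obtain the whole advantage.

For $p>1$, put $p'=p/(p-1)$. The Rényi entropy of a state is $H_p(\rho)=-p'\ln\|\rho\|_p$. For a channel $\mathcal N$, let
$$
\nu_p(\mathcal N)=\max_\rho\|\mathcal N(\rho)\|_p,\qquad H_p^{\min}(\mathcal N)=-p'\ln\nu_p(\mathcal N).
$$
Amosov, Holevo and Werner [1] conjectured that $\nu_p$ is multiplicative, that is, that $H_p^{\min}$ is additive. The limiting statement at $p=1$ is equivalent to additivity of the Holevo capacity [2].

Werner and Holevo [3] refuted the conjecture for large $p$, and Hayden and Winter [4] did so for every $p>1$. Their channels, of output dimension $d$, satisfy
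$$
H_p^{\min}(\mathcal N)=\ln d-O(1),\qquad H_p^{\min}(\mathcal N\otimes\bar{\mathcal N})=\ln d+O(1). \tag{1}
$$
Two copies can do essentially no better, because adding a tensor factor never lowers $H_p^{\min}$ [1, 5].

Hastings [6] then settled $p=1$. Later work gave other proofs for $p>1$ [7, 8], constructive examples [9], violations at every order [10], and unbounded gaps at and below $p=1$ [11–13].

Since (1) is optimal for two copies, the next question is whether more copies offer anything beyond repeating the pair:
$$
H_p^{\min}\big((\mathcal N\otimes\bar{\mathcal N})^{\otimes M}\big)\overset{?}{=}M\,H_p^{\min}(\mathcal N\otimes\bar{\mathcal N}). \tag{2}
$$
At $p=1$ this is Hastings' two-letter conjecture [6]. Fukuda and Nechita [14] found products of maximally entangled states to be optimal for tensor powers of random channels, within a restricted class of inputs. Montanaro [15] bounded the possible many-copy gain for random channels.

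The closest earlier work is that of Guo, Yao and Zhou [16]. They proved (2) for all channels when $p\in\{2,3,\dots\}\cup\{\infty\}$. They also disproved it, for $M=2$, on an interval $1\le p\le1+\delta$. That counterexample uses a construction of Wang (reference [52] in [16]), in which von Neumann additivity first fails at an arbitrarily high tensor power. To our knowledge, the remaining orders $p>1$ were undecided.

We show that (2) fails at all of them. Call a channel *real* if it has real Kraus operators, so that $\bar{\mathcal N}=\mathcal N$. Fix a non-integer $p>1$ and $M\ge2$, and write $h_m=H_p^{\min}(\mathcal N^{\otimes m})$. Theorem IV.2 gives real channels with
$$
\begin{aligned}
h_1&=\ln d-O(n), & h_2&=\ln d+O(n),\\
h_m&\ge\tfrac m2h_2-O(1)\quad(m<2M), & h_{2M}&\le Mh_2-cn+O(1).
\end{aligned}
$$
Here $n$ is any positive integer up to a small multiple of $\ln d$, and the constants depend on $p$ and $M$. Holding $n$ fixed recovers (1), together with a second violation as large as desired. Taking $n$ proportional to $\ln d$ makes the second violation proportional to $\ln d$.

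The channels are real versions of those in [4], followed by a measurement on some output qubits. Section II describes the measurements, and Section III determines the effect of the random channels on them for many copies. Section IV assembles the counterexamples. Section V treats integer orders and shows that the second violation vanishes near each integer $p\ge2$ at the optimal, linear rate.

**Notation:** All spaces are finite dimensional, and $|A|=\dim A$. The reduced operator of a vector $\varphi\in A\otimes B$ is $\varphi^A$. The standard maximally entangled state of two copies of a space is $|\Phi\rangle$. For a linear map $T:S\to A\otimes B$, with output $A$ and environment $B$, put
$$
\|T\|_{(p)}=\max_{\|\psi\|=1}\big\|(T\psi)^A\big\|_p^{1/2}
=\max_{\|\tau\|_{2p'}\le1}\big\|(\tau^A\otimes I^B)T\big\|_\infty . \tag{3}
$$
The second equality is Hölder duality. The quantity $\|\varphi^A\|_p^{1/2}$ is the Schatten $2p$-norm of the coefficient matrix of $\varphi$, so (3) is a norm and is non-increasing in $p$. In tensor products we group outputs with outputs and environments with environments. If $V$ is a Stinespring isometry for $\mathcal N$, then
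$$
H_p^{\min}(\mathcal N)=-2p'\ln\|V\|_{(p)}. \tag{4}
$$

## II. Polygon measurements: non-integer $p$

Measure both halves of a Bell pair. One might expect that two identical measurements give a smaller joint entropy than a measurement and a rotated copy of it. At non-integer orders this can fail.

For $k\ge3$ and a sign $\epsilon=\pm1$, the *$k$-gon measurement with sign $\epsilon$* is the qubit POVM with elements $\frac2k|\theta_x\rangle\langle\theta_x|$, where
$$
|\theta\rangle=\cos\theta\,|0\rangle+\sin\theta\,|1\rangle,\qquad
\theta_x=\frac{\pi x}{k}+\frac{\epsilon\pi}{4k},\qquad x=0,\dots,k-1 .
$$
Two $k$-gon measurements on $|\Phi\rangle$ give outcomes $x,y$ with probability
$$
\frac2{k^2}\cos^2\Big(\frac{\pi(x-y)}k+\alpha\Big), \tag{5}
$$
where $\alpha=0$ for equal signs and $\alpha=\pm\pi/2k$ for opposite signs. Denote the Rényi entropy of (5) by $\eta_k(p)$ for equal signs and by $\eta_k(p)-\gamma_k(p)$ for opposite signs.

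**Lemma II.1.** *Let $1<p<\infty$ and $k=\lfloor p\rfloor+2$. Then*
$$
\gamma_k(p)\ge\frac1{p-1}\ln\Big(1+2^{1-p}(2k)^{-k}\operatorname{dist}(p,\mathbb Z)\Big).
$$

*Proof.* The function $f(\theta)=|\cos\theta|^{2p}$ is even, $\pi$-periodic and continuously differentiable. It therefore has an absolutely convergent Fourier series $\sum_jf_je^{2ij\theta}$, with real coefficients $f_{-j}=f_j$. Jensen's inequality gives $f_0\ge2^{-p}$.

Comparing coefficients in the identity $f'\cos\theta=-2pf\sin\theta$ gives
$$
f_{j+1}=\frac{p-j}{p+j+1}\,f_j\qquad(j\ge0). \tag{6}
$$
Hence $f_0,\dots,f_{k-1}\ge0$, and the signs alternate from then on. In particular, $f_{lk}\le0$ for every odd $l\ge1$.

Put
$$
\Sigma(\alpha)=\frac1k\sum_{x=0}^{k-1}f\Big(\frac{\pi x}k+\alpha\Big)=\sum_{l\in\mathbb Z}f_{lk}e^{2ilk\alpha}.
$$
By (5), $(p-1)\gamma_k(p)=\ln\big(\Sigma(\pi/2k)/\Sigma(0)\big)$. We have $\Sigma(0)\le1$ and
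$$
\Sigma(\pi/2k)-\Sigma(0)=-4\sum_{l\ge1\text{ odd}}f_{lk}\ \ge\ 4|f_k|
=4f_0\prod_{j=0}^{k-1}\frac{|p-j|}{p+j+1}.
$$
Each denominator is at most $2k$. The last two numerators have product at least $\frac12\operatorname{dist}(p,\mathbb Z)$, and the others are at least $1$. ∎

For $1<p<2$ the two measurements are the trine and the anti-trine, and positivity of $\gamma_3$ is the inequality $2(3/4)^p>1+2(1/4)^p$. The underlying fact is classical: non-integer powers need not preserve positive definiteness of kernels [17, 18].

The measurements alone give no counterexample, since nothing obliges the sender to supply Bell pairs. In the next section we place in front of them channels that make Bell pairs the only competitive choice.

## III. Generic real channels: many copies

Fix $1<p_0<\infty$. Given dimensions $|A|$ and $|B|=b$, set
$$
\lambda=\big\lceil|A|^{1/p_0}\big\rceil,\qquad |S|=\lambda b,\qquad t=\frac{|S|}{|A||B|}=\frac\lambda{|A|}.
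$$
Then
$$
|A|^{-1/p_0'}\le t\le2|A|^{-1/p_0'}. \tag{7}
$$
This is the scaling of [4], but we take the environment much larger than the output.

A *Gaussian map* $G:S\to A\otimes B$ has independent real centered Gaussian entries of variance $1/(|A||B|)$. Directly from the definition,
$$
\mathbb E\,G\otimes G=\sqrt t\;|\Phi\rangle^{A_1A_2}|\Phi\rangle^{B_1B_2}\langle\Phi|^{S_1S_2}. \tag{8}
$$
This term is responsible for the large output eigenvalue in [4]. We show that products of such terms dominate every fixed even tensor power. The first step concerns a partner that does not depend on $G$.

**Lemma III.1.** *Let $G$ be a Gaussian map and let $T:S'\to A'\otimes B'$ be a fixed linear map. If $5^{2|A|^2|A'|^2}|S||S'|\le4^b$, then*
$$
\mathbb E\,\|G\otimes T\|_{(p_0)}\le16\sqrt t\,\|T\|_{(p_0)}.
$$

The proof is in Appendix A.

Now take $J$ maps $G_1,\dots,G_J$. For a sequence $\mathbf j=(j_1,\dots,j_L)$ in $\{1,\dots,J\}$, write $G_{\mathbf j}=G_{j_1}\otimes\dots\otimes G_{j_L}$. A *matching* of $\mathbf j$ is a set $\mu$ of disjoint pairs of positions $\{i,i'\}$ with $j_i=j_{i'}$. It is *perfect* if it covers all positions.

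Let $|\Phi_\mu\rangle$ be the product of maximally entangled states over the pairs of $\mu$, and let
$$
E_\mu=t^{|\mu|/2}\,|\Phi_\mu\rangle^A|\Phi_\mu\rangle^B\langle\Phi_\mu|^S .
$$
The range of $E_\mu$ is spanned by a vector that is a product across output and environment. Hence, for every $T$,
$$
\|E_\mu\otimes T\|_{(p)}=t^{|\mu|/2}\|T\|_{(p)}. \tag{9}
$$

**Lemma III.2.** *For integers $1\le J\le L_0$ there is a constant $C_1=C_1(J,L_0)\ge1$ with the following property. If $t\le1/16$ and $b$ is sufficiently large in terms of $|A|$, $J$ and $L_0$, there are real maps $G_1,\dots,G_J:S\to A\otimes B$, with singular values in $[1/2,3/2]$, such that for all $p\ge p_0$,*
$$
\|G_1\otimes\dots\otimes G_J\|_{(p)}\le C_1t^{J/2}, \tag{10}
$$
*and, for every sequence $\mathbf j$ of length $L\le L_0$,*
$$
\Big\|G_{\mathbf j}-\sum_{\pi\text{ perfect}}E_\pi\Big\|_{(p)}\le C_1t^{(L+1)/4}. \tag{11}
$$

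*Proof.* By monotonicity it suffices to treat $p=p_0$. Choose independent Gaussian maps $G_j$. We use the Wick expansion and the standard decoupling of Gaussian chaos [19].

For a set $I$ of positions, define
$$
W_I=\sum_{\mu}(-1)^{|\mu|}E_\mu\otimes\bigotimes_{i\in I\text{ not covered by }\mu}G_{j_i},
$$
where $\mu$ runs over the matchings inside $I$ and each factor acts at its own position. Let $I(\mu)$ be the set of all positions not covered by $\mu$. Then
$$
G_{\mathbf j}=\sum_\mu E_\mu\otimes W_{I(\mu)}. \tag{12}
$$
Indeed, after expanding the right side, a matching $\mu'$ has coefficient $\sum_{\mu\subseteq\mu'}(-1)^{|\mu'\setminus\mu|}$, which vanishes unless $\mu'$ is empty.

To estimate $W_I$, let $m_j$ be the number of $i\in I$ with $j_i=j$. Take independent Gaussian maps $X_i$ for $i\in I$. Realize each $G_j$ with $m_j>0$ as
$$
G_j=m_j^{-1/2}\sum_{i\in I:\,j_i=j}X_i,
\qquad\text{and put}\qquad Z_i=\sqrt{m_{j_i}}\,X_i-G_{j_i}.
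$$
The $Z_i$ are uncorrelated with the $G_j$, and so independent of them. For $i\ne i'$, the expectation $\mathbb E\,Z_i\otimes Z_{i'}$ is the negative of (8) if $j_i=j_{i'}$, and is zero otherwise. Wick's formula for the $Z_i$ therefore gives
$$
W_I=\mathbb E\Big[\bigotimes_{i\in I}(G_{j_i}+Z_i)\,\Big|\,G\Big]
=\mathbb E\Big[\bigotimes_{i\in I}\sqrt{m_{j_i}}\,X_i\,\Big|\,G\Big].
$$

Take $b$ so large that $5^{2|A|^{2L_0}}(\lambda b)^{L_0}\le4^b$. Jensen's inequality, followed by one application of Lemma III.1 for each $X_i$, yields
$$
\mathbb E\,\|W_I\|_{(p_0)}\le\big(16\sqrt{L_0t}\big)^{|I|}.
$$
The number of choices of $(\mathbf j,I)$ depends only on $J$ and $L_0$. By Markov's inequality and the union bound, there is $C_0=C_0(J,L_0)$ such that, with probability at least $1/2$,
$$
\|W_I\|_{(p_0)}\le C_0t^{|I|/2}\quad\text{for all }\mathbf j\text{ and }I. \tag{13}
$$

The singular values of a Gaussian map lie within $\sqrt t+1/4$ of $1$, except with probability at most $2e^{-|A|b/32}$ [20, Theorem II.13]. For large $b$ we can thus fix maps satisfying both (13) and the singular value condition.

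The sequence $(1,\dots,J)$ has only the empty matching, so (13) gives (10). By (9) and (13), a term of (12) with $u\ge1$ uncovered positions has norm at most
$$
t^{(L-u)/4}\,C_0t^{u/2}\le C_0t^{(L+1)/4}.
$$
The number of terms is bounded in terms of $L_0$, which proves (11). ∎

Fix such maps. The real isometries $V_j=G_j(G_j^TG_j)^{-1/2}$ define real channels
$$
\mathcal F_j(\rho)=\operatorname{Tr}_BV_j\rho V_j^T .
$$
Factor the output as $A=A_0\otimes R$, where $R$ is the part to be measured.

Consider a POVM with rank-one elements on $R^{\otimes L}$. Let $\mathcal M$ be the channel that performs it, outputs the result, and leaves $A_0^{\otimes L}$ untouched. For a perfect matching $\pi$, let $H_\pi$ be the Rényi entropy of order $p$ of the outcome when $R^{\otimes L}$ is in the state $|\Phi_\pi\rangle$. Finally, put
$$
\kappa=p'\ln(1/t).
$$

**Lemma III.3.** *Let $\mathbf j$ have length $L\le L_0$, let the POVM have at most $w$ outcomes, and suppose $t\le(2C_1w)^{-4}$. For $p\ge p_0$, write*
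$$
H=H_p^{\min}\big(\mathcal M\circ(\mathcal F_{j_1}\otimes\dots\otimes\mathcal F_{j_L})\big).
$$
*Let $H_*$ be the minimum of $H_\pi$ over the perfect matchings of $\mathbf j$, or $\ln w$ if there are none. There is $C_2=C_2(p_0,J,L_0)$ such that:*

1. *$H\ge\frac L2\kappa+H_*-C_2$;*
2. *$H\le\kappa+H_*+C_2$ if $L=2$ and $j_1=j_2$;*
3. *$H\ge J\kappa-p'\ln w-C_2$ if $\mathbf j=(1,\dots,J)$.*

*Proof.* Write the POVM elements as $|a_o\rangle\langle a_o|$. A Stinespring isometry for the measurement is $U=\sum_o|o\rangle|o\rangle\langle a_o|$, with one copy of $o$ in the output and the other in the environment.

The singular value bounds show that $\|UV_{\mathbf j}\|_{(p)}$ and $\|UG_{\mathbf j}\|_{(p)}$ agree within a factor $2^L$. By (4), and since $p'\le p_0'$, it suffices to estimate the latter up to constant factors.

For any $\varphi$, the output operator of $U\varphi$ is block diagonal. It has at most $w$ blocks $\langle a_o|\varphi^A|a_o\rangle$, each of $p$-norm at most $\|\varphi^A\|_p$. Hence
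$$
\|UT\|_{(p)}\le\sqrt w\,\|T\|_{(p)} \tag{14}
$$
for every $T$. Together with (10), this proves the third claim.

The state $|\Phi_\pi\rangle^A$ is the product of $|\Phi_\pi\rangle^{A_0}$ and $|\Phi_\pi\rangle^R$, so
$$
\|UE_\pi\|_{(p)}=t^{L/4}e^{-H_\pi/2p'}.
$$
Also $H_*\le\ln w$. By (11), (14) and the assumption on $t$,
$$
\Big\|UG_{\mathbf j}-\sum_\pi UE_\pi\Big\|_{(p)}
\le\tfrac12t^{L/4}w^{-1/2}\le\tfrac12t^{L/4}e^{-H_*/2p'}.
$$
The triangle inequality now gives $\|UG_{\mathbf j}\|_{(p)}\le(L!+1)\,t^{L/4}e^{-H_*/2p'}$, which is the first claim. In the second claim there is exactly one perfect matching, and the same estimate gives $\|UG_{\mathbf j}\|_{(p)}\ge\frac12t^{1/2}e^{-H_*/2p'}$. ∎

The first claim covers all inputs, including those chosen with knowledge of the $G_j$. Up to a constant, the sender can do no better than choose a matching.

## IV. The counterexamples: any number of pairs

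The sender will also choose the signs of the polygon measurements, and gains whenever matched positions carry opposite signs. We restrict the available sign patterns so that a perfect arrangement needs $2M$ copies.

**Lemma IV.1.** *For every $M\ge2$ there are an integer $J$ and a family $\mathcal V=\{u,u',v_1,\dots,v_{2M}\}$ in $\{\pm1\}^J$ such that:*

1. *$v_1+\dots+v_{2M}=0$;*
2. *$u$ and $u'$ differ in exactly $J-1$ coordinates;*
3. *for even $m<2M$, every sum of $m$ members of $\mathcal V$, with repetitions allowed, has $\ell_1$-norm at least $m$.*

*Proof.* Call $\sigma\in\{\pm1\}^{2M}$ balanced if its entries sum to zero. For each balanced $\sigma$ and each $\epsilon=\pm1$, introduce $M$ identical coordinates in which
$$
v_i=\sigma_i,\qquad u=\epsilon,\qquad u'=-\epsilon .
$$
Add a last coordinate in which the $v_i$ are balanced and $u=u'=1$. The first two claims are immediate.

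Consider a sum $\sum_ia_iv_i+eu+e'u'$ with $m$ terms. If $a=0$ and $e=e'$, its last coordinate equals $m$.

Otherwise some choice of $(\sigma,\epsilon)$ makes $\sum_ia_i\sigma_i+\epsilon(e-e')$ positive. This is clear when $a=0$. When $a\ne0$, the $a_i$ are not all equal, because their sum is less than $2M$. We then put the plus signs of $\sigma$ on the $M$ largest, and choose $\epsilon$ with $\epsilon(e-e')\ge0$.

This positive value is a sum of an even number of signs, so it is at least $2$. It occurs in $M$ coordinates, and the norm is at least $2M>m$. ∎

We can now define the channel. Fix $1<p_0\le p_1<\infty$, $M\ge2$ and $n\ge1$. Take $J$ and $\mathcal V$ from Lemma IV.1, and set
$$
K=\lfloor p_1\rfloor+2,\qquad L_0=2MJ,\qquad w=(K!)^{2MJn}.
$$
Let $R$ consist of $K-2$ groups of $n$ qubits, labelled $k=3,\dots,K$. Let $|A|$ be a power of two such that
$$
|A|\ge|R|,\qquad 2|A|^{-1/p_0'}\le(2C_1w)^{-4}. \tag{15}
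$$
By (7), Lemmas III.2 and III.3 apply, and give channels $\mathcal F_1,\dots,\mathcal F_J$.

An *instruction* is a tuple $s=(s^{(3)},\dots,s^{(K)})$ of members of $\mathcal V$. Let $\mathcal M_{s,j}$ measure each qubit of group $k$ in $R$ with the $k$-gon measurement of sign $s^{(k)}_j$. Define
$$
\mathcal N_s=\bigotimes_{j=1}^J\big(\mathcal M_{s,j}\circ\mathcal F_j\big),\qquad
\mathcal N(\rho)=\sum_s\mathcal N_s\big(\langle s|\rho|s\rangle\big). \tag{16}
$$
Thus $\mathcal N$ reads an instruction from an extra input register and carries it out. It is a real channel.

**Theorem IV.2.** *Let $1<p_0\le p_1<\infty$ and $M\ge2$. There are constants $c,C>0$, depending only on $p_0$, $p_1$ and $M$, with the following property. For every integer $n\ge1$ and every $\ell\ge Cn$, there is a real channel $\mathcal N$ of output dimension $d$, with $\ell\le\ln d\le\ell+Cn$, such that for all $p\in[p_0,p_1]$ the entropies $h_m=H_p^{\min}(\mathcal N^{\otimes m})$ satisfy*
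$$
\frac{p'}{p_0'}\ln d-Cn\ \le\ h_1\ \le\ h_2\ \le\ \frac{p'}{p_0'}\ln d+Cn, \tag{17}
$$
$$
h_m\ \ge\ \frac m2\,h_2-C\qquad(1\le m<2M), \tag{18}
$$
$$
h_{2M}\ \le\ Mh_2-cn\operatorname{dist}(p,\mathbb Z)+C. \tag{19}
$$

*Proof.* All implicit constants depend only on $p_0$, $p_1$ and $M$. Let $|A|$ be the least power of two with $J\ln|A|\ge\ell$. Since $\ln w$ and $\ln|R|$ are $O(n)$, condition (15) holds when $\ell\ge Cn$ for a suitable $C$. Take the channel (16).

Each measured qubit is replaced by a register of dimension between $3$ and $K$. Hence $\ell\le\ln d\le\ell+O(n)$, and by (7),
$$
J\kappa=\frac{p'}{p_0'}\ln d+O(n). \tag{20}
$$

Every output of $\mathcal N^{\otimes m}$ is a mixture of outputs obtained with definite instructions, and any definite instructions can be supplied. By convexity of the $p$-norm,
$$
h_m=\min_{s_1,\dots,s_m}H_p^{\min}(\mathcal N_{s_1}\otimes\dots\otimes\mathcal N_{s_m}). \tag{21}
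$$
For $m\le2M$, each channel on the right has the form considered in Lemma III.3, with $L=mJ$ and at most $w$ outcomes.

For even $m$, a perfect matching $\pi$ consists of one pairing $\pi_j$ of the $m$ copies for each $j$. The state $|\Phi_\pi\rangle^R$ is a product of Bell pairs, and the two qubits of each pair belong to groups with the same label $k$. By Section II,
$$
H_\pi=n\sum_{k=3}^K\Big(\frac{mJ}2\,\eta_k(p)-D_k\,\gamma_k(p)\Big), \tag{22}
$$
where $D_k$ counts the choices of $j$ and $\{i,i'\}\in\pi_j$ for which $s_i^{(k)}$ and $s_{i'}^{(k)}$ differ in coordinate $j$.

Put
$$
\gamma=\sum_{k=3}^K\max\{\gamma_k(p),0\},\qquad
\beta=n\Big(J\sum_{k=3}^K\eta_k(p)-(J-1)\gamma\Big).
$$
Lemma II.1 gives $\gamma\ge c\operatorname{dist}(p,\mathbb Z)$ throughout $[p_0,p_1]$.

*Two copies.* In each group with $\gamma_k(p)>0$, give the two copies the patterns $u$ and $u'$. In the other groups, give both the pattern $u$. Then (22) equals $\beta$. In particular $\beta$ is the entropy of the outcomes of two copies, so $0\le\beta\le(\ln w)/M$.

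With these instructions the channel is a tensor product of $J$ pairs. Apply Lemma III.3(2) to each pair and use a product of optimal inputs. This gives
$$
h_2\le J\kappa+\beta+O(1). \tag{23}
$$
Lemma III.3(3) and (21) give $h_1\ge J\kappa-O(n)$. With (20) and the general inequality $h_1\le h_2$ [1, 5], this proves (17).

*Fewer than $2M$ copies.* Suppose first that $m<2M$ is even. In each coordinate, the number of pairs with opposite signs is at most the number of minority signs. Lemma IV.1(3) therefore shows that, for all instructions and matchings,
$$
0\le D_k\le\frac12\Big(mJ-\Big\|\sum_{i=1}^ms_i^{(k)}\Big\|_1\Big)\le\frac m2(J-1).
$$
By (22), $H_*\ge\frac m2\beta$. If $m$ is odd there is no perfect matching, and $H_*=\ln w\ge\frac m2\beta$. In both cases Lemma III.3(1) and (21) give
$$
h_m\ge\frac m2(J\kappa+\beta)-O(1). \tag{24}
$$
Together with (23), this proves (18).

*Exactly $2M$ copies.* In each group with $\gamma_k(p)>0$, give copy $i$ the pattern $v_i$. In the other groups, give every copy the pattern $u$.

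By Lemma IV.1(1), for each $j$ there is a pairing $\pi_j$ that joins every plus sign among the $j$th coordinates of the $v_i$ to a minus sign. Then $D_k=MJ$ in the groups with $\gamma_k(p)>0$, and $D_k=0$ in the others. So (22) equals $M(\beta-n\gamma)$. Applying Lemma III.3(2) to each of the $MJ$ pairs yields
$$
h_{2M}\le M(J\kappa+\beta)-Mn\gamma+O(1).
$$
By (24) with $m=2$, the right side is at most $Mh_2-Mn\gamma+O(1)$. This proves (19). ∎

Take $p_0=p_1=p$ non-integer. If $n$ is fixed and $\ell\to\infty$, then (17) is the Hayden–Winter estimate (1), and (19) adds a second gap that exceeds any prescribed number once $n$ is large. If instead $\ell=Cn$ and $n\to\infty$, the second gap is at least a constant multiple of $\ln d$.

## V. The integer case

The restriction to non-integer orders cannot be removed. We use the following result of Guo, Yao and Zhou [16, Lemma 3.15]: *equality holds in (2) for every channel and every $M$ when $p$ is an integer at least $2$ or $p=\infty$.*

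Write $H_p^{\rm reg}(\Lambda)=\inf_m\frac1mH_p^{\min}(\Lambda^{\otimes m})$ for the regularized minimum output entropy.

**Theorem V.1.** *For $1<p\le\infty$, the following are equivalent:*

1. *$p$ is an integer or $p=\infty$;*
2. *$H_p^{\rm reg}(\Lambda)=H_p^{\min}(\Lambda)$ for every conjugate pair $\Lambda=\mathcal N\otimes\bar{\mathcal N}$;*
3. *there is an $m$ such that $H_p^{\rm reg}(\Lambda)=\frac1mH_p^{\min}(\Lambda^{\otimes m})$ for every conjugate pair $\Lambda$.*

*Proof.* The quoted result shows that the first statement implies the second, which implies the third. Suppose $p$ is finite and not an integer, and let $m\ge1$. Apply Theorem IV.2 with $p_0=p_1=p$ and $M=m+1$. For large $n$, (18) and (19) give $h_{2M}/M<h_{2m}/m$. Thus the third statement fails. ∎

Additivity at an integer also limits the violation at nearby orders.

**Lemma V.2.** *Let $\mathcal N$ have output dimension $d$, and let $\Lambda=\mathcal N\otimes\bar{\mathcal N}$. For every $1<p<\infty$, every $M$ and every integer $j\ge2$,*
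$$
M H_p^{\min}(\Lambda)-H_p^{\min}(\Lambda^{\otimes M})\le2M\,|p-j|\ln d .
$$

*Proof.* Let $1<x<y$ with $y\ge2$, and let $\rho$ be a state in dimension $D$. Both $H_x(\rho)$ and $\|\rho\|_x$ are non-increasing in $x$, so
$$
0\le H_x(\rho)-H_y(\rho)\le\Big(1-\frac{y'}{x'}\Big)H_x(\rho)
=\frac{y-x}{x(y-1)}H_x(\rho)\le(y-x)\ln D .
$$
The same bounds hold for minimum output entropies. As the order moves from $j$ to $p$, the two terms in the statement move in the same direction, each by at most $2M|p-j|\ln d$. At order $j$ they are equal. ∎

Choose an interval $[p_0,p_1]$ with an integer $j\ge2$ in its interior, and take $\ell=Cn$ in Theorem IV.2. A single channel then satisfies
$$
c'\,|p-j|\ln d-C\ \le\ Mh_2-h_{2M}\ \le\ 2M\,|p-j|\ln d
$$
for all $p\in[p_0,p_1]$ with $|p-j|\le1/2$, where $c'=c/2C$. For fixed $M$ and large $d$, the dependence of the second violation on both $d$ and $|p-j|$ is therefore optimal up to constant factors.

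## VI. Discussion

At integer orders $p\ge2$, regularizing a conjugate pair gains nothing. At every other finite order above one, no fixed number of pairs gives the regularized value, even for real channels and even up to a dimension-independent error. The random channels behave in the same way at all these orders. The integers enter only through the sign change in (6).

In particular, the exact formula of [16] does not extend to any open interval of orders above one. Our examples do not decide whether the weaker inequality $H_p^{\rm reg}\ge\frac12H_p^{\min}$, which [16] proves at integer orders $p\ge2$, holds at the other orders. The gain in (19) is of order $n$, but so is the slack in (17).

The estimate (18) holds only up to an additive constant, so we do not claim exact additivity below $M$ pairs. The constant $c$ deteriorates with $M$ and $p_1$, and we have not tried to optimize it. The argument needs $p>1$, because it relies on a part of the output with small weight dominating the $p$-norm. Finally, the measurements and sign patterns are explicit, but the maps $G_j$ come from the probabilistic method. Explicit maps satisfying Lemma III.2 would make the whole construction explicit.

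## Appendix A: Proof of Lemma III.1

We first prove a moment comparison. The argument is that of Haagerup and Thorbjørnsen [21] and Buchholz [22].

Let $Y_\alpha$ be independent $b\times b$ matrices with independent standard real Gaussian entries. Let $\Gamma_\alpha$ be matrices with $r$ columns such that
$$
\Big\|\sum_\alpha\Gamma_\alpha^\dagger\Gamma_\alpha\Big\|_\infty\le\sigma^2,\qquad
\Big\|\sum_\alpha\Gamma_\alpha\Gamma_\alpha^\dagger\Big\|_\infty\le\sigma^2. \tag{A1}
$$
We claim that $X=\sum_\alpha\Gamma_\alpha\otimes Y_\alpha$ satisfies
$$
\mathbb E\,\|X\|_\infty^{2b}\le rb\,\big(4\sigma\sqrt b\big)^{2b}. \tag{A2}
$$

By Wick's formula,
$$
\mathbb E\operatorname{Tr}(X^\dagger X)^b
=\sum_\pi\omega_\pi\operatorname{Tr}\sum_{\alpha\sim\pi}
\Gamma_{\alpha_1}^\dagger\Gamma_{\alpha_2}\cdots\Gamma_{\alpha_{2b-1}}^\dagger\Gamma_{\alpha_{2b}}.
$$
Here $\pi$ runs over the pairings of $\{1,\dots,2b\}$, and $\alpha\sim\pi$ means that paired indices agree. The weights $\omega_\pi$ are nonnegative and sum to $\mathbb E\operatorname{Tr}(Y^TY)^b$, where $Y$ is a single such Gaussian matrix.

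Fix $\pi$ and introduce one auxiliary register for each pair. Let $\Gamma^\#$ stand for $\Gamma$ or $\Gamma^\dagger$, as the position requires. Replace the right member of each pair by $\sum_\alpha\Gamma_\alpha^\#\otimes|\alpha\rangle$ and the left member by $\sum_\alpha\Gamma_\alpha^\#\otimes\langle\alpha|$, using that pair's register. This writes the inner sum as a product of $2b$ operators, each of norm at most $\sigma$ by (A1). Hence
$$
\mathbb E\,\|X\|_\infty^{2b}\le r\sigma^{2b}\,\mathbb E\operatorname{Tr}(Y^TY)^b\le rb\,\sigma^{2b}\,\mathbb E\,\|Y\|_\infty^{2b}.
$$
The tail bound $\Pr\{\|Y\|_\infty>2\sqrt b+x\}\le e^{-x^2/2}$ [20, Theorem II.13] gives
$$
\big(\mathbb E\,\|Y\|_\infty^{2b}\big)^{1/2b}\le2\sqrt b+(2^bb!)^{1/2b}\le4\sqrt b ,
$$
which proves (A2).

Now put $p=p_0$ and identify $S$ with $\mathbb C^\lambda\otimes\mathbb C^b$. Write
$$
G=\frac1{\sqrt{|A|b}}\sum_{a=1}^{|A|}\sum_{l=1}^{\lambda}|a\rangle\langle l|\otimes Y_{al}.
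$$
For an operator $\tau$ on $A\otimes A'$ with $\|\tau\|_{2p'}\le1$, we have
$$
\tau(G\otimes T)=\frac{X_\tau}{\sqrt{|A|b}},\qquad
X_\tau=\sum_{a,l}\Gamma_{al}\otimes Y_{al},\qquad
\Gamma_{al}=\tau\big(|a\rangle\langle l|\otimes T\big).
$$
We verify (A1) with $\sigma^2=\lambda\|T\|_{(p)}^2$.

For the first condition,
$$
\sum_{a,l}\Gamma_{al}^\dagger\Gamma_{al}=I_\lambda\otimes T^\dagger\operatorname{Tr}_A(\tau^\dagger\tau)\,T .
$$
Since $\|I^A\otimes\rho\|_p=|A|^{1/p}\|\rho\|_p$, Hölder duality gives $\|\operatorname{Tr}_A\tau^\dagger\tau\|_{p'}\le|A|^{1/p}\le\lambda$. The required bound follows from (3).

For the second condition,
$$
\Big\|\sum_{a,l}\Gamma_{al}\Gamma_{al}^\dagger\Big\|_\infty
=\lambda\,\|\tau(I^A\otimes T)\|_\infty^2\le\lambda\,\|I^A\otimes T\|_{(p)}^2,
$$
where $A$ counts as output. If $\psi=\sum_a|a\rangle\otimes\psi_a$ is a unit vector, the reduced operator of $(I^A\otimes T)\psi$ on $B'$ is $\sum_a(T\psi_a)^{B'}$. The two reduced operators of a vector have the same nonzero spectrum, so the triangle inequality gives $\|I^A\otimes T\|_{(p)}\le\|T\|_{(p)}$, as needed.

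The unit ball for $\|\tau\|_{2p'}$ has a $\frac12$-net $\mathcal T$ of size at most $5^{2|A|^2|A'|^2}$. By (A2) with $rb=|S||S'|$, and by the hypothesis of the lemma,
$$
\mathbb E\max_{\tau\in\mathcal T}\|X_\tau\|_\infty
\le\big(|\mathcal T|\,|S|\,|S'|\big)^{1/2b}\,4\sigma\sqrt b\le8\sigma\sqrt b .
$$
Because $X_\tau$ is linear in $\tau$, its maximal norm over the ball is at most twice its maximal norm over the net. By (3),
$$
\mathbb E\,\|G\otimes T\|_{(p)}\le\frac{16\,\sigma}{\sqrt{|A|}}=16\sqrt t\,\|T\|_{(p)}. \qquad∎
$$
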